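# The Stochastic Volatility Posterior at a Volatility Jump: Spurious Early Warnings in Correlation Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian factor models estimate the average correlation of a portfolio from the whole sample, and an early rise in this score has been read as a warning of a crisis. We ask how early the score rises when the crisis gives no warning. We study the Gaussian AR(1) stochastic volatility prior, with all three parameters unknown. The data are $n$ conditionally Gaussian returns whose log variance is an Itô process with bounded coefficients, independent of the return shocks, plus finitely many fixed jumps (at least one). We find the limit of the posterior path, uniformly in time, and of the volatility of volatility. The posterior begins each jump of order $\sqrt n$ days early, along an explicit curve. On the last day before the jump it concentrates at the logarithmic mean of the old and new variances. In real time, by contrast, it does not react to a further jump within $o(\sqrt n)$ days. The correlation score inherits the early movement whenever the remaining parameters are estimated consistently. In a diagonal factor model with known coefficients we obtain the limit of the score outright. It can peak arbitrarily close to one before a crash that leaves every true correlation unchanged.

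**Keywords:** average correlation, logarithmic mean, model misspecification, posterior concentration, stochastic volatility, structural breaks

## 1 Introduction

Coulson et al. summarize a time-varying correlation matrix by a scalar score. They estimate it with a factor model, DSP-MFSV, that combines the dynamic shrinkage processes of Kowal et al. [2019] with stochastic volatility (SV). Their posterior score starts to climb before the VIX index in 2008 and peaks six days before it in March 2020. They regard this as evidence that the score carries additional information.

The VIX is computed in real time, whereas the posterior at a given date also uses later returns. It is well known that two-sided estimates look ahead [Orphanides and van Norden, 2002, Hamilton, 2018]. To judge an observed lead, however, one needs a benchmark. *If volatility jumps without warning, how early and how far does the posterior score move?* The answer depends on the smoothness that the model learns from the data, and the jump itself changes that smoothness.

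Several lines of work come close to this question. Neglected breaks push estimated persistence towards one in GARCH models [Lamoureux and Lastrapes, 1990, Hillebrand, 2005] and in SV models [Messow and Krämer, 2013]. Those results concern parameters and do not describe the latent path. Nelson [1996] studies optimal smoothing of diffusive volatility, and Müller and Petalas [2010] estimate parameter paths under local instability. In both settings a Gaussian linear approximation applies, and that approximation fails at a jump of fixed size. Szabó et al. [2013] determine how a Gaussian prior is rescaled by the data in the white noise model. Martin et al. [2016] and Wang et al. [2019] study misspecified posteriors for a scalar volatility parameter when prices jump.

We know of no earlier result giving the limiting SV posterior at a volatility jump. We obtain it here, with exact constants and with the hyperparameters integrated out. The limit is nonlinear and asymmetric: more than half of any upward jump in log variance is completed before the jump occurs.

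Section 2 sets out the model and Section 3 constructs the limiting curve. Section 4 states the results and outlines their proof. Section 5 gives numerical values, and Section 6 discusses limitations. Complete proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and definitions

For a function $g$ on $[0,1]$ we write $g_t=g(t/n)$, and we also use $g$ for the vector $(g_1,\dots,g_n)'$. The $(n-1)\times n$ first-difference matrix is $\Delta$. We say that $X_n\to x$ *in posterior probability* if $\Pi(|X_n-x|>\delta\mid\text{data})\to0$ in probability for every $\delta>0$.

**Definition 1** (Coulson et al.). *The score of an $N\times N$ correlation matrix is the average of its off-diagonal entries.*

**Definition 2.** *A log variance path $g$ is admissible if*
$$g(u)=f(u)+\sum_{k=1}^K J_k\mathbf 1\{u>u_k\},$$
*where $K\ge1$, $0<u_1<\dots<u_K<1$, every $J_k\neq0$, and $f$ is continuous and satisfies, for some $\Gamma\ge0$ and every $\ell>0$,*
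$$\frac{2\ell}{\sqrt n}\,(\Delta f)'\Big(\Delta\Delta'+\frac{\ell^2}{n}I\Big)^{-1}\Delta f\to\Gamma. \tag{1}$$

The left side of (1) is a realized kernel, in the spirit of Barndorff-Nielsen et al. [2008]. Lipschitz functions satisfy (1) with $\Gamma=0$. Almost every path of an Itô process with bounded coefficients satisfies it, with $\Gamma$ equal to the quadratic variation (Lemma 6). We treat $g$ as fixed, which covers random paths independent of the return shocks. The last day before the $k$th jump is $\tau_k=\lfloor nu_k\rfloor$.

### 2.2 Model

#### 2.2.1 Observation equation

The data are
$$y_t=e^{g_t/2}\epsilon_t,\qquad \epsilon_t\overset{iid}{\sim}N(0,1),\qquad t=1,\dots,n, \tag{2}$$
with $g$ admissible. The returns up to $\tau_k$ have the same law whether or not the $k$th jump follows, so they give no warning of it.

#### 2.2.2 Priors

The fitted model is $y_t\mid h_t\sim N(0,e^{h_t})$, where
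$$h_{t+1}=\mu+\phi(h_t-\mu)+\sigma\eta_t,\qquad \eta_t\overset{iid}{\sim}N(0,1). \tag{3}$$
The initial state $h_1$ follows the stationary law, as in Hosszejni and Kastner [2021]. Independently, $\mu$ is normal, $(\phi+1)/2$ is beta, and $\sigma^2$ (or $\sigma$) is gamma, with arbitrary fixed parameters.

This is the prior for the market return in DSP-MFSV. There, a posterior draw of the covariance matrix of the assets has the form
$$e^{h_t}B_t+C_t,\qquad B_t\succeq0,\quad C_t\succ0. \tag{4}$$
The matrix $B_t$ comes from the betas, and $C_t$ from the intercepts and observation errors. The likelihood and the prior both factorize, so the posterior of $h$ is exactly the one given by the market returns alone. We write $S(x;B,C)$ for the score of the correlation matrix of $e^xB+C$.

## 3 The anticipation profile

Let $V(x)=e^{-x}-1+x$. This is twice the Kullback–Leibler divergence incurred by overstating a log variance by $x$. For $J\ne0$, the equation $V(x)=V(x-J)$ has the single root
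$$p_J=\log\frac{e^J-1}{J},$$
which lies between $0$ and $J$.

**Definition 3.** *Let $W_J(x)=\min\{V(x),V(x-J)\}$. The anticipation profile $\Phi_J$ is the solution of*
$$\Phi_J'=\operatorname{sign}(J)\sqrt{W_J(\Phi_J)},\qquad \Phi_J(0)=p_J,$$
*with values strictly between $0$ and $J$. The cost of the jump is*
$$\Psi(J)=4\sqrt2\,\Big|\int_0^J\sqrt{W_J(x)}\,dx\Big|.$$
*We set $\Phi_0\equiv0$.*

This is the usual transition layer of a double-well energy [Modica, 1987]. Since $W_J$ vanishes quadratically at $0$ and $J$, the profile is defined on all of $\mathbb R$ and moves strictly monotonically from $0$ to $J$. The following properties are direct calculations.

**Property 1.** *Put $\varphi_J(\zeta)=\Phi_J(\zeta)-J\mathbf 1\{\zeta>0\}$. The function $\Phi_J$ is continuously differentiable, and $\Phi_J''=\frac12V'(\varphi_J)$ for $\zeta\neq0$. On each half-line, $\varphi_J$ and its first three derivatives are bounded and decay exponentially. Also*
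$$\tfrac12\int\{\Phi_J'^2+V(\varphi_J)\}\,d\zeta=\frac{\Psi(J)}{4\sqrt2}.$$

**Property 2.** *For $J>0$ we have $J/2<p_J<J$. As $J\to\infty$, $p_J=J-\log J+o(1)$.*

**Property 3.** *$\Psi(J)\sim J^2$ as $J\to0$, and $\Psi(J)\sim\frac{8\sqrt2}{3}|J|^{3/2}$ as $|J|\to\infty$.*

## 4 Posterior Concentration

Define
$$\lambda_*^2=\Gamma+\sum_{k=1}^K\Psi(J_k),\qquad H_t=\sum_{k=1}^K\Phi_{J_k}\Big(\frac{\lambda_*(t-\tau_k)}{\sqrt n}\Big).$$

**Theorem 1.** *Assume (2) with $g$ admissible, and use the prior of Section 2.2.2. For every $\delta>0$ there are $c,C>0$ such that, with probability tending to one, the event*
$$|n\sigma^2-\lambda_*^2|\le\delta,\qquad 1-\phi\le Cn^{-3/4},\qquad \max_{t\le n}|h_t-f_t-H_t|\le\delta$$
*has posterior probability at least $1-e^{-c\sqrt n}$.*

Thus the posterior recovers the continuous part of the path and replaces each jump by its profile. The limit of $n\sigma^2$ is the quadratic variation of $g$ with each $J_k^2$ replaced by $\Psi(J_k)$.

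**Corollary 2.** *Under the conditions of Theorem 1, let $v_-=e^{g(u_k)}$ and $v_+=v_-e^{J_k}$. For fixed $\zeta\in\mathbb R$ and $t=\tau_k+\lfloor\zeta\sqrt n\rfloor$,*
$$h_t\to\log v_-+\Phi_{J_k}(\lambda_*\zeta)$$
*in posterior probability. In particular,*
$$e^{h_{\tau_k}}\to\frac{v_+-v_-}{\log v_+-\log v_-}.$$

The last limit is the logarithmic mean of $v_-$ and $v_+$. It does not depend on the hyperpriors, on the other jumps, or on the roughness of $f$. For $J=J_k>0$ and $0<x<p_J$, the limiting path has risen by $x$ at a date
$$\frac{\sqrt n}{\lambda_*}\int_x^{p_J}\frac{dw}{\sqrt{V(w)}} \tag{5}$$
days before the jump. At every fixed $\zeta<0$, equal-tailed credible intervals for $h_t$ have coverage tending to zero.

**Corollary 3.** *In DSP-MFSV, suppose that the market returns satisfy the conditions of Theorem 1. Whatever the posterior of $(B_t,C_t)$ may be,*
$$\max_{t\le n}|S(h_t;B_t,C_t)-S(f_t+H_t;B_t,C_t)|\to0$$
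*in posterior probability. Suppose also that, at $t=\tau_k+\lfloor\zeta\sqrt n\rfloor$, the pair $(B_t,C_t)$ converges in posterior probability to $(B,C)$ with $C\succ0$. Then the score at $t$ converges to $S(\log v_-+\Phi_{J_k}(\lambda_*\zeta);B,C)$.*

The consistency assumption is not needed in the *diagonal model*. There, $N\ge2$ assets have known constant intercepts and known constant betas $\beta_i>0$, and there is no latent factor. The market and the $N$ residual series follow (2) with admissible paths $g_M,g_1,\dots,g_N$, and they have independent priors as in Section 2.2.2. Let $\lambda_M,\lambda_1,\dots,\lambda_N$ be their values of $\lambda_*$. Let $J_M,J_1,\dots,J_N$ now denote their jumps, possibly zero, at a fixed $u_0\in(0,1)$.

**Corollary 4.** *In the diagonal model, the score at $t=\lfloor nu_0\rfloor+\lfloor\zeta\sqrt n\rfloor$ converges in posterior probability to*
$$\mathcal S(\zeta)=\frac1{N(N-1)}\sum_{i\ne j}x_i(\zeta)x_j(\zeta),$$
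*where $x_i\in(0,1)$ is defined by*
$$\frac{x_i^2}{1-x_i^2}=\beta_i^2\exp\{g_M(u_0)-g_i(u_0)+\Phi_{J_M}(\lambda_M\zeta)-\Phi_{J_i}(\lambda_i\zeta)\}.$$
*Suppose that all the jumps at $u_0$ equal $J>0$, so that the true correlation matrix is continuous there, with score $S_0$. If $\lambda_i>\lambda_M$ for all $i$, then*
$$\mathcal S(\zeta)>S_0\ \text{ for }\zeta<0,\qquad \mathcal S(0)=S_0,\qquad \mathcal S(\zeta)<S_0\ \text{ for }\zeta>0.$$
*For any $S_0\in(0,1)$ and $\varepsilon>0$, there are such models with true correlations constant near $u_0$, $\max\mathcal S>1-\varepsilon$ and $\min\mathcal S<\varepsilon$.*

So the score can peak strictly before a crash in which no correlation changes. The lead is also unavailable to anyone who refits the model as the data arrive.

**Theorem 5.** *Under the conditions of Theorem 1, append $m=o(\sqrt n)$ independent centered normal returns with arbitrary variances bounded away from zero and infinity. Under the posterior given all $n+m$ returns,*
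$$\max_{n\le t\le n+m}|h_t-g(1)|\to0$$
*in posterior probability.*

The proof of Theorem 1 has three parts. First, tests in the style of Ghosal and van der Vaart [2007] confine $\sigma$ to the scale $n^{-1/2}$ and force $\phi$ towards one. On this set the prior is bounded by a random walk prior times $e^{o(\sqrt n)}$.

Second, the posterior under a random walk prior is log-concave. Estimates for a random Green's function show that it concentrates around the profile in the supremum norm.

Third, we evaluate the marginal likelihood. When $\sqrt n\sigma=\lambda$, its logarithm relative to the truth is $-\sqrt nF(\lambda)+o_P(\sqrt n)$, where
$$F(\lambda)=\frac1{4\sqrt2}\Big(\lambda+\frac{\lambda_*^2}{\lambda}\Big). \tag{6}$$
The first term is the price of flexibility and the second is the price of following the true path. The unique minimizer is $\lambda_*$.

## 5 Results

The numbers in this section evaluate the limit formulas. They are not simulations.

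Consider identical assets with uncorrelated residuals, whose betas and residual variance are constant and consistently estimated. The odds $S/(1-S)$ are then proportional to the market variance. Table 1 starts from a true score of $0.30$.

| $v_+/v_-$ | Share of log jump anticipated | Posterior score on the eve | True score afterwards |
|---|---|---|---|
| 2 | 0.53 | 0.38 | 0.46 |
| 5 | 0.57 | 0.52 | 0.68 |
| 10 | 0.59 | 0.63 | 0.81 |
| 25 | 0.62 | 0.76 | 0.91 |

Table 1: Limits on the last day before a jump in market variance. The true score on that day is 0.30.

Take $n=1000$, close to the length of the subprime sample of Coulson et al., with $\Gamma=0$ and a single tenfold jump. Then $\Psi(J)\approx5.2$ and $\sigma\approx0.072$. By (5), the score has already risen from $0.30$ to $0.35$ nearly 40 trading days before the crash. The model can therefore produce a lead of several weeks with no advance information.

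## 6 Conclusion

At a volatility jump, the SV posterior moves of order $\sqrt n$ days early in retrospect and fails to move for any $o(\sqrt n)$ days in real time. Its value on the eve of the jump is the logarithmic mean of the two variances. These limits give a benchmark for claims that a smoothed score leads a crisis.

We assumed Gaussian shocks, no leverage effect and finitely many fixed jumps. We have not proved consistency of the dynamic shrinkage and latent factor components, which the second part of Corollary 3 assumes. Nor have we refitted the data, so we do not claim that the reported leads are wholly spurious. A comparison of real-time posteriors with the VIX would address that question.

## References

O. E. Barndorff-Nielsen, P. R. Hansen, A. Lunde, and N. Shephard. Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica*, 76:1481–1536, 2008.

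D. A. Coulson, D. S. Matteson, and M. T. Wells. Bayesian factor models with dynamic shrinkage for time-varying correlation matrices: Applications to financial crises. Preprint.

S. Ghosal and A. van der Vaart. Convergence rates of posterior distributions for noniid observations. *Annals of Statistics*, 35:192–223, 2007.

J. D. Hamilton. Why you should never use the Hodrick–Prescott filter. *Review of Economics and Statistics*, 100:831–843, 2018.

E. Hillebrand. Neglecting parameter changes in GARCH models. *Journal of Econometrics*, 129:121–138, 2005.

D. Hosszejni and G. Kastner. Modeling univariate and multivariate stochastic volatility in R with stochvol and factorstochvol. *Journal of Statistical Software*, 100(12):1–34, 2021.

D. R. Kowal, D. S. Matteson, and D. Ruppert. Dynamic shrinkage processes. *Journal of the Royal Statistical Society B*, 81:781–804, 2019.

C. G. Lamoureux and W. D. Lastrapes. Persistence in variance, structural change, and the GARCH model. *Journal of Business & Economic Statistics*, 8:225–234, 1990.

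M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

R. Martin, C. Ouyang, and F. Domagni. Efficient posterior inference on the volatility of a jump diffusion process. arXiv:1608.06663, 2016.

P. Messow and W. Krämer. Spurious persistence in stochastic volatility. *Economics Letters*, 121:221–223, 2013.

L. Modica. The gradient theory of phase transitions and the minimal interface criterion. *Archive for Rational Mechanics and Analysis*, 98:123–142, 1987.

U. K. Müller and P.-E. Petalas. Efficient estimation of the parameter path in unstable time series models. *Review of Economic Studies*, 77:1508–1539, 2010.

D. B. Nelson. Asymptotically optimal smoothing with ARCH models. *Econometrica*, 64:561–573, 1996.

A. Orphanides and S. van Norden. The unreliability of output-gap estimates in real time. *Review of Economics and Statistics*, 84:569–583, 2002.

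A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

B. T. Szabó, A. W. van der Vaart, and J. H. van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. *Electronic Journal of Statistics*, 7:991–1018, 2013.

Q. Wang, J. E. Figueroa-López, and T. Kuffner. Bayesian inference on volatility in the presence of infinite jump activity and microstructure noise. arXiv:1909.04853, 2019.

## Appendix

Constants $c,C>0$ may change from line to line and never depend on $n$. We use two published results.

* **Log-concave marginals** [Prékopa, 1973]. Marginals of log-concave functions are log-concave.
* **Concentration** [Ledoux, 2001]. If $X$ has density proportional to $e^{-U}$ with $\nabla^2U\succeq Q\succ0$, then $\mathbb P(|X_t-\mathbb EX_t|>r)\le2\exp\{-r^2/(2(Q^{-1})_{tt})\}$.

### Section A

The eigenvalues of $\Delta\Delta'$, which are the nonzero eigenvalues of $\Delta'\Delta$, are $\nu_k=4\sin^2(\pi k/2n)$ for $1\le k<n$. Their product is $n$. For $\varepsilon=\ell/\sqrt n$,
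$$\sum_k\frac1{\nu_k+\varepsilon^2}\sim\frac n{2\varepsilon},\qquad \sum_k\log\Big(1+\frac{\varepsilon^2}{\nu_k}\Big)\sim n\varepsilon. \tag{7}$$
Indeed, the summands are monotone in $k$. The corresponding integrals are $n/(\varepsilon\sqrt{4+\varepsilon^2})$ and $2n\operatorname{arsinh}(\varepsilon/2)$, and the errors are $O(n)$ and $O(\log n)$.

**Lemma 6.** *Let $df=\mu^f\,du+\sigma^f\,dW$, where $W$ is a Brownian motion and the coefficients are bounded and predictable. Almost surely, (1) holds for all $\ell>0$ with $\Gamma=\int_0^1(\sigma^f)^2du$.*

*Proof.* Fix $\ell$ and let $T=(\Delta\Delta'+\varepsilon^2I)^{-1}$. Then $\|T\|\le Cn$, and (7) gives $\operatorname{tr}T^2\le Cn^{5/2}$. The drift increments have squared norm $O(1/n)$, so their quadratic form is $O(1)$. By the Cauchy–Schwarz inequality we may ignore them.

Let $m_t$ be the martingale increments and let $\gamma_t\le C/n$ be the increments of $\int(\sigma^f)^2$. Then
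$$m'Tm-\sum_tT_{tt}\gamma_t=\sum_t\Big\{T_{tt}(m_t^2-\gamma_t)+2m_t\sum_{u<t}T_{tu}m_u\Big\}$$
is a sum of martingale differences. Apply Burkholder's inequality $\|\sum d_t\|_p^2\le C_p\sum\|d_t\|_p^2$, valid for $p\ge2$, to both sums. The squared $L^8$ norm is at most $Cn^{-2}\operatorname{tr}T^2\le C\sqrt n$. By the Borel–Cantelli lemma, the expression is $o(\sqrt n)$ almost surely.

We have $T_{tt}=\sup_x\{2x_t-x'T^{-1}x\}$. This is at most its counterpart on $\mathbb Z$, namely $T^\infty=1/(\varepsilon\sqrt{4+\varepsilon^2})$. By (7), $\sum_t(T^\infty-T_{tt})=o(n^{3/2})$. Hence
$$\sum_tT_{tt}\gamma_t=\frac{\Gamma\sqrt n}{2\ell}+o(\sqrt n).$$
This proves (1) for rational $\ell$. Monotonicity of $T$ in $\ell$ gives the rest. ∎

### Section B

Put $z_t=\epsilon_t^2$, $\xi_t=z_t-1$ and $Z=\operatorname{diag}(z)$. The likelihood ratio of a path $h$ to the truth satisfies
$$-\log L(h)=\frac12\sum_t\{V(h_t-g_t)+\xi_t(e^{g_t-h_t}-1)\}.$$

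Let $\Omega_n$ be the event that $\min_tz_t\ge n^{-3}$ and
$$\Big|\sum_{t\in I}\xi_t\Big|\le10\sqrt{|I|}\log n\quad\text{for every interval }I. \tag{8}$$
Chi-squared tail bounds and a union bound give $\mathbb P(\Omega_n)\to1$.

Call a vector $a$ *regular* if $c\le a_t\le C$ and $\|\Delta a\|_1\le C$. By summation by parts, (8) then holds for $a_t\xi_t$ with a larger constant.

Fix $M>1$. In Lemmas 7 and 8 and Proposition 9, $s=\lambda/\sqrt n$ with $\lambda\in[1/M,M]$, and all estimates are uniform in $\lambda$. Write
$$P=\frac{\Delta'\Delta}{s^2},\qquad R_s(h)=(2\pi s^2)^{-(n-1)/2}e^{-h'Ph/2}.$$
Thus $R_s$ is the random walk prior with a flat initial value.

**Lemma 7.** *Let $a$ be regular, $w_t=a_tz_t$, $D=\operatorname{diag}(w)$ and $G=(P+D)^{-1}$. On $\Omega_n$, for large $n$:*

1. *$GD$ is a stochastic matrix, and $0\le G_{tu}\le G_{tt}\le Cn^{-1/2}$;*
2. *$\|G(a_t\xi_t)_t\|_\infty\le Cn^{-1/4}\log n$;*
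3. *$\|GPf\|_\infty\to0$.*

*Parts 1 and 3 also hold for $w=a$.*

*Proof.* The matrix $P+D$ is positive definite with nonpositive off-diagonal entries, so $G$ has nonnegative entries. Since $P\mathbf 1=0$, we have $GD\mathbf 1=\mathbf 1$.

Take an interval $I\ni t$ of length $\lceil\sqrt n\rceil$. By (8), $\sum_Iw_u\ge c\sqrt n$. So for any $x$, some $u\in I$ has $x_u^2\le Cn^{-1/2}x'Dx$. Also $(x_t-x_u)^2\le|I|s^2x'Px$. Hence $x_t^2\le Cn^{-1/2}x'(P+D)x$, which gives $G_{tt}\le Cn^{-1/2}$.

Let $\gamma$ be the $t$th column of $G$. Summing the equations $((P+D)\gamma)_v=0$ over $v>u\ge t$ gives
$$\gamma_u-\gamma_{u+1}=s^2\sum_{v>u}w_v\gamma_v. \tag{9}$$
A symmetric identity holds to the left of $t$. Thus $\gamma$ is unimodal with maximum $\gamma_t$, which completes part 1.

The sets $I_r=\{u:\gamma_u>r\}$ are intervals, so
$$\Big|\sum_u\gamma_ua_u\xi_u\Big|\le C\log n\int_0^{\gamma_t}\sqrt{|I_r|}\,dr\le Cn^{-1/4}(\log n)\|\gamma\|_1^{1/2}.$$
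Since $1=\sum\gamma_ua_u+\sum\gamma_ua_u\xi_u$, it follows that $\|\gamma\|_1\le C$. This proves part 2.

Finally, $(GPf)_t=\sum_u\gamma_uw_u(f_t-f_u)$. The differences in (9) decrease in $u$ and sum to at most $\gamma_t$. So the weights $\gamma_uw_u$ put mass at most $2\gamma_t/(ds^2)\le C\sqrt n/d$ on $|u-t|>d$. Take $d=\lceil n^{3/4}\rceil$ and use the uniform continuity of $f$. The proofs of parts 1 and 3 are unchanged for $w=a$. ∎

**Lemma 8.** *For fixed $\omega>0$, let*
$$U_\omega(x)=\tfrac12(x+f)'P(x+f)+\tfrac\omega2x'Zx-\tfrac12\xi'x.$$
*Uniformly in $\lambda$, in probability,*
$$-\frac1{\sqrt n}\log\int\frac{e^{-U_\omega(x)}\,dx}{(2\pi s^2)^{(n-1)/2}}\to\frac{\lambda\sqrt\omega}2-\frac\lambda{8\sqrt\omega}+\frac{\Gamma\sqrt\omega}{4\lambda}.$$

*Proof.* The integral equals $\sqrt{2\pi}\,d(s)^{-1/2}e^{-\min U_\omega}$, where
$$d(s)=s^{-2}\det(\Delta'\Delta+\omega s^2Z).$$
Expansion in principal minors shows that $d(s)$ is nondecreasing, and $\min U_\omega$ is nonincreasing in $s$. It therefore suffices to find continuous limits for the two factors at each fixed $\lambda$.

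Let $G_0=(P+\omega I)^{-1}$ and $A=\omega G_0^{1/2}\operatorname{diag}(\xi)G_0^{1/2}$. Split the sample into blocks with lengths between $\sqrt n$ and $3\sqrt n$. Restrict a vector $x$ to one block, of length $b$. Then $(x_t^2)$ has total variation at most $2\|x\|\|\Delta x\|$ and minimum at most $\|x\|^2/b$. Summation by parts on each block, with (8), gives for every $x\in\mathbb R^n$
$$\Big|\sum_t\xi_tx_t^2\Big|\le Cn^{-1/4}(\log n)\,(\|x\|^2+n\|\Delta x\|^2).$$
Thus $\|A\|\to0$ on $\Omega_n$. By Lemma 7,
$$\mathbb E(\operatorname{tr}A)^2=\mathbb E\|A\|_F^2=2\omega^2\sum_t(G_0)_{tt}^2=O(1).$$
Hence $\log\det(I+A)=O_P(1)$, and (7) gives $\log d(s)=\sqrt n\,\lambda\sqrt\omega+o_P(\sqrt n)$.

Next let $r=G_0Pf$, so that $P(f-r)=\omega r$. Lemma 7 gives $\|r\|_\infty\to0$. By (1) with $\ell=\lambda\sqrt\omega$,
$$\begin{aligned}E_0&:=\tfrac12(f-r)'P(f-r)+\tfrac\omega2\|r\|^2\\&=\tfrac\omega2(\Delta f)'(\Delta\Delta'+\omega s^2I)^{-1}\Delta f=\sqrt n\,\frac{\Gamma\sqrt\omega}{4\lambda}+o(\sqrt n).\end{aligned}$$
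In particular $\|r\|^2=O(\sqrt n)$. Expanding $U_\omega$ about $-r$, with $b_t=(\frac12+\omega r_t)\xi_t$, gives
$$\min U_\omega=E_0+\tfrac12\sum_t\xi_t(\omega r_t^2+r_t)-\tfrac12b'(P+\omega Z)^{-1}b.$$
The middle sum has mean zero and variance $O(\sqrt n)$. Since $\|A\|\to0$, the last quadratic form is $(1+o_P(1))\,b'G_0b$.

The mean of $b'G_0b$ is $(\frac12+o(1))\operatorname{tr}G_0$, and its variance is at most $C\operatorname{tr}G_0^2\le C\operatorname{tr}G_0$. By (7), $\operatorname{tr}G_0\sim\sqrt n\,\lambda/(2\sqrt\omega)$. Combining the terms proves the lemma. ∎

Let $H^s_t=\sum_k\Phi_{J_k}(s(t-\tau_k))$ and $\mathcal Z(s)=\int L(h)R_s(h)\,dh$.

**Proposition 9.**

1. *For $0<\delta\le1/4$ there is $c>0$ such that on $\Omega_n$, for large $n$,*
$$\int_{\|h-f-H^s\|_\infty>\delta}L\,R_s\,dh\le e^{-c\sqrt n}\mathcal Z(s).$$
2. *$\sup_\lambda|n^{-1/2}\log\mathcal Z(s)+F(\lambda)|\to0$ in probability.*

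*Proof.* We work on $\Omega_n$.

*Expansion about the profile.* Define
$$e_t=f_t+H^s_t-g_t=\sum_k\varphi_{J_k}(s(t-\tau_k)),\qquad a_t=\tfrac12\exp(-e_t),\qquad q_t=(PH^s)_t+\tfrac12-a_t.$$
By Property 1, $a$ is regular and
$$|a_t-\tfrac12|\le C\sum_ke^{-c|t-\tau_k|/\sqrt n}. \tag{10}$$
Splitting the sample into intervals of length about $\sqrt n$ and using (8), we get
$$\sum_t|a_t-\tfrac12|(1+z_t)\le C\sqrt n. \tag{11}$$

Taylor's theorem and the equation in Property 1 give $|q_t|\le Cs\sum_ke^{-cs|t-\tau_k|}$, up to terms of size $e^{-c\sqrt n}$. Those terms come from the two endpoints and from interactions between different jumps. The only exceptions are the points $t=\tau_k$, where $q_t=O(1)$. Hence $\|q\|_1\le C$.

Substituting $h=f+H^s+x$ gives the exact identity
$$-\log L(h)+\tfrac12h'Ph=\mathcal E+U(x),$$
where
$$U(x)=\tfrac12(x+f)'P(x+f)+\sum_ta_tz_tV(x_t)-\sum_t(a_t\xi_t-q_t)x_t,$$
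$$\mathcal E=\tfrac12H^{s\prime}PH^s+\tfrac12\sum_tV(e_t)+f'PH^s+\sum_t(a_t-\tfrac12)\xi_t.$$

The first two terms of $\mathcal E$ are Riemann sums. By Property 1 they total $\sum_k\Psi(J_k)/(4\sqrt2s)+o(\sqrt n)$.

For the third term, note that $\|PH^s\|_1\le C\sqrt n$. If $\tilde f$ is Lipschitz, then $\tilde f'PH^s=(\Delta\tilde f)'\Delta H^s/s^2=O(1)$. Uniform approximation of $f$ by such functions gives $f'PH^s=o(\sqrt n)$.

For the fourth term, (10) lets us discard dates farther than $\sqrt n\log^2n$ from every jump. Summation by parts bounds what remains by $Cn^{1/4}\log^2n$. Therefore
$$\mathcal E=\frac{\sqrt n}{4\sqrt2\,\lambda}\sum_k\Psi(J_k)+o(\sqrt n). \tag{12}$$

*Part 1.* Let $\tilde V$ be the $C^2$ function that equals $V$ on $[-\delta,\delta]$ and is quadratic on each remaining half-line. Then $|\tilde V''-1|\le\frac12$. Define $\tilde U$ by replacing $V$ with $\tilde V$ in $U$, and let $X$ have density proportional to $e^{-\tilde U}$.

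In the notation of Lemma 7, $\nabla^2\tilde U\succeq\frac12(P+D)$. The concentration inequality gives
$$\mathbb P(|X_t-\mathbb EX_t|>r)\le2e^{-cr^2\sqrt n}.$$
The identity $\mathbb E\nabla\tilde U(X)=0$ can be written as
$$\mathbb EX=G\{(a_t\xi_t)_t-q-Pf\}+GD\,\mathbb E\{X-\tilde V'(X)\},$$
with $\tilde V'$ applied coordinatewise. By Lemma 7 and $\|q\|_1\le C$, the first term is $o(1)$ in the supremum norm. Since $GD$ is stochastic and $|x-\tilde V'(x)|\le|x|/2$, the second has supremum norm at most $\frac12\|\mathbb EX\|_\infty+Cn^{-1/4}$. Hence $\|\mathbb EX\|_\infty=o(1)$, and
$$\mathbb P(\|X\|_\infty>\delta/2)\le\eta:=e^{-c\sqrt n}.$$

We now transfer this bound to $U$. Put $\mathcal N(\rho)=\int_{\|x\|_\infty\le\rho}e^{-U}dx$. Since $U=\tilde U$ for $\|x\|_\infty\le\delta$, we have $\mathcal N(\delta/2)\ge(1-\eta)\mathcal N(\delta)$. Because $U$ is convex, Prékopa's theorem shows that $\mathcal N$ is log-concave. With $\rho=\eta^{-1/2}$,
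$$\mathcal N(\rho)\le(1-\eta)^{-2\rho/\delta}\mathcal N(\delta)\le(1+C\eta^{1/2})\mathcal N(\delta).$$

It remains to bound the integral beyond $\rho$. For real $d$ and $z>0$,
$$\tfrac12(d+ze^{-d})\ge\tfrac12|d|+\min(0,\log z).$$
Applying this to $-\log L$ gives $U(x)\ge\frac12\|x\|_1-Cn\log n$. The integral beyond $\rho$ is therefore at most $\exp(Cn\log n-\rho/4)$. On the other hand, $U\le Cn^2$ for $\|x\|_\infty\le\delta$, so $\mathcal N(\delta)\ge e^{-Cn^2}$. Since $\rho=e^{c\sqrt n/2}$, the remaining integral is negligible, and part 1 follows.

*Part 2.* For $|x_t|\le\delta$, $V(x_t)$ lies between $e^{-\delta}x_t^2/2$ and $e^{\delta}x_t^2/2$. Put $\omega_\pm=e^{\pm\delta}/2$. By (11) and $\|q\|_1\le C$,
$$U_{\omega_-}(x)-C\delta\sqrt n\le U(x)\le U_{\omega_+}(x)+C\delta\sqrt n\qquad\text{for }\|x\|_\infty\le\delta,$$
with $C$ independent of $\delta$.

By Lemma 7, the Gaussian law proportional to $e^{-U_{\omega_+}}$ has mean $o(1)$ in the supremum norm and variances $O(n^{-1/2})$. So it puts at least half its mass on this cube. Together with part 1, this gives
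$$\tfrac12e^{-C\delta\sqrt n}\int e^{-U_{\omega_+}}\le\int e^{-U}\le2e^{C\delta\sqrt n}\int e^{-U_{\omega_-}}.$$
Apply Lemma 8 and let $\delta\to0$. At $\omega=1/2$ its limit is $(\lambda+\Gamma/\lambda)/(4\sqrt2)$. Adding (12) gives (6). ∎

Let $\theta=(\mu,\phi,\sigma)$ and $\kappa=1-\phi$. Write $\mathbb P_\theta$ for the law of the returns under the fitted model, and put
$$\Theta_M=\{\theta:\ M^{-1}\le\sqrt n\,\sigma\le M,\ \kappa\le M\sigma n^{-1/4}\}.$$

**Proposition 10.** *There is $c_0>0$ with the following property. For every sufficiently large $M$ there are events $\mathcal T_n$ whose probability under (2) tends to one and such that, for large $n$,*
$$\sup_{\theta\notin\Theta_M}\mathbb P_\theta(\mathcal T_n)\le e^{-c_0M\sqrt n}.$$

*Proof.* Let $Y_t=\log y_t^2-\mathbb E\log\chi^2_1$. Then $Y=g+\upsilon$ under (2), and $Y=h+\upsilon$ under $\mathbb P_\theta$. The $\upsilon_t$ are i.i.d. and centered, are independent of $h$, and have a moment generating function that is finite near zero. In this proof $c$ and $C$ do not depend on $M$.

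Let $D_m$ be the average of $Y$ over $(\tau_1,\tau_1+m]$ minus its average over $(\tau_1-m,\tau_1]$. Take $m_1=2\lceil M\sqrt n\rceil$ and $m_2=2\lfloor bn\rfloor$. Here $b>0$ is small enough that the corresponding contrast of $g$ is within $|J_1|/4$ of $J_1$. Let $C_1=2\operatorname{Var}\upsilon_t$.

The event $\mathcal T_n$ requires $|D_{m_1}|\ge|J_1|/2$ and $|D_{m_2}|\ge|J_1|/2$. It also requires, for every power of two $m\le\sqrt n$,
$$\sum_Im(\bar Y_I-\bar g_I)^2\le C_1n/m, \tag{13}$$
where bars denote averages over the $\lfloor n/m\rfloor$ consecutive blocks $I$ of length $m$. Under (2), Chebyshev's inequality shows that (13) fails with probability at most $Cm/n$. These bounds sum to $o(1)$, so $\mathbb P(\mathcal T_n)\to1$.

For even $m$ and every $\phi\in(-1,1)$, we have $1-\phi^m\le m(1-\phi^2)/2$. Therefore
$$\operatorname{Var}(h_{t+m}-h_t)=\frac{2\sigma^2(1-\phi^m)}{1-\phi^2}\le m\sigma^2,$$
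$$\operatorname{Var}\Big(\sum_{t=1}^mh_t\Big)=\frac{\sigma^2}{\kappa^2}\Big\{m-\frac{2\phi(1-\phi^m)}{1-\phi^2}\Big\}\le\frac{2m\sigma^2}{\kappa^2}.$$
The contribution of $h$ to $D_m$ is thus centered normal, with variance at most $\min\{m\sigma^2,8\sigma^2/(m\kappa^2)\}$. Chernoff's bound for the noise gives
$$\mathbb P_\theta(|D_m|\ge|J_1|/2)\le2e^{-cm}+2\exp\Big[-c\max\Big\{\frac1{m\sigma^2},\frac{m\kappa^2}{\sigma^2}\Big\}\Big].$$
If $\sqrt n\sigma<1/M$, use $m_1$. If $\kappa>M\sigma n^{-1/4}$, use $m_2$. In either case the bound is at most $4e^{-cM\sqrt n}$.

It remains to treat $\sqrt n\sigma>M$ with $\kappa\le M\sigma n^{-1/4}$. Given the earlier states, $\bar h_I$ is normal with variance at least
$$v_m=\frac{\sigma^2}{m^2}\sum_{j=1}^m(1+\phi+\dots+\phi^{j-1})^2.$$
This is at least $m\sigma^2/12$ if $m=1$ or $m\kappa\le1/2$. For a normal variable $X$ with any mean, $\mathbb Ee^{-mX^2/2}\le(1+m\operatorname{Var}X)^{-1/2}$. Condition on $\upsilon$, apply this bound block by block, and use Markov's inequality. For such $m$, the probability of (13) is at most
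$$e^{C_1n/(2m)}\,(1+m^2\sigma^2/12)^{-n/(4m)}.$$
For a large constant $C_2$, this is at most $e^{-n/m}$ whenever $m\sigma\ge C_2$.

If $\sigma\ge C_2$, take $m=1$. Otherwise take the smallest power of two with $m\sigma\ge C_2$. Then $m\le2C_2/\sigma\le\sqrt n$ for $M\ge2C_2$, and $m\kappa\le2C_2Mn^{-1/4}\le1/2$ for large $n$. The resulting bound is $e^{-M\sqrt n/(2C_2)}$. ∎

**Proof of Theorem 1.** Let $p_\theta$ be the prior density of $h$ given $\theta$, and let $\pi$ be the prior on $\theta$. For $\phi>0$, put $s=\sigma/\sqrt\phi$. Expanding the stationary AR(1) quadratic form gives
$$\frac{p_\theta(h)}{R_s(h)}=\frac{\sqrt{1-\phi^2}}{\sqrt{2\pi}\,\sigma\,\phi^{(n-1)/2}}\exp\Big[-\frac{\kappa^2\sum_t(h_t-\mu)^2+\phi\kappa\{(h_1-\mu)^2+(h_n-\mu)^2\}}{2\sigma^2}\Big]. \tag{14}$$

We first bound the denominator of the posterior. For small $\varepsilon>0$, consider the set
$$|\mu|\le1,\qquad n^{-2}\le\kappa\le2n^{-2},\qquad|\sqrt n\sigma-\lambda_*|\le\varepsilon.$$
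It has prior mass at least $n^{-C}$. On this set, (14) is at least $n^{-C}$ whenever $\|h-f-H^s\|_\infty\le1/4$. Apply Proposition 9 and let $\varepsilon\to0$ to obtain
$$\iint L\,p_\theta\,dh\,d\pi\ge\exp\{-\sqrt n(F(\lambda_*)+o_P(1))\}. \tag{15}$$

Next, Fubini's theorem and Proposition 10 give
$$\mathbb E\Big[\mathbf 1_{\mathcal T_n}\int_{\Theta_M^c}\int L\,p_\theta\,dh\,d\pi\Big]\le e^{-c_0M\sqrt n}.$$
Choose $M$ with $c_0M>F(\lambda_*)+3$. By Markov's inequality and (15), $\Pi(\Theta_M^c\mid y)\le e^{-\sqrt n}$ with probability tending to one.

On $\Theta_M$ we have $\kappa\le M^2n^{-3/4}$. Hence $s/\sigma\to1$ uniformly, and (14) gives $p_\theta\le e^{Cn^{1/4}}R_s$. We apply Proposition 9 with $2M$ in place of $M$, and write $\lambda=\sqrt ns$.

Since $\zeta\Phi_J'(\zeta)$ is bounded, we can choose $\delta'>0$ so that $|\lambda-\lambda_*|\le\delta'$ implies, for large $n$,
$$|n\sigma^2-\lambda_*^2|\le\delta,\qquad\|H^s-H\|_\infty\le\delta/2.$$
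By part 2 of Proposition 9, the region $|\lambda-\lambda_*|>\delta'$ contributes at most $\exp\{-\sqrt n(F(\lambda_*)+c)\}$ to the numerator of the posterior, with probability tending to one. By both parts, the same is true of the region $\|h-f-H^s\|_\infty>\delta/2$. Dividing by (15) completes the proof. ∎

**Proof of Corollary 2.** At $t=\tau_k+\lfloor\zeta\sqrt n\rfloor$, we have $f_t\to f(u_k)$. The profiles of earlier jumps converge to their jump sizes, and those of later jumps converge to zero. Apply Theorem 1 and recall that $\Phi_J(0)=p_J$. ∎

**Proof of Corollary 3.** The correlation matrix of $e^xB+C$ is the Gram matrix of the unit vectors $(\cos\vartheta_i\,\mathbf b_i,\ \sin\vartheta_i\,\mathbf c_i)$. Here $\mathbf b_i$ and $\mathbf c_i$ are unit vectors that do not depend on $x$, and $\cot\vartheta_i=e^{x/2}(B_{ii}/C_{ii})^{1/2}$. Since
$$|\partial_x\vartheta_i|=\tfrac12\sin\vartheta_i\cos\vartheta_i\le\tfrac14,$$
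we have $|\partial_xS|\le\frac12$ for all $B$, $C$ and $N$. The first claim follows from Theorem 1. The second follows from Corollary 2 and continuity of $S$. ∎

**Proof of Corollary 4.** The posterior is a product over the $N+1$ series, and Theorem 1 applies to each. The correlation of assets $i\ne j$ is $x_ix_j$, where $x_i^2/(1-x_i^2)=\beta_i^2e^{h_{M,t}-h_{i,t}}$. This gives the limit.

With a common jump $J>0$ and $\lambda_i>\lambda_M$, the difference $\Phi_J(\lambda_M\zeta)-\Phi_J(\lambda_i\zeta)$ has the sign of $-\zeta$, because $\Phi_J$ is strictly increasing. This gives the three comparisons with $S_0$.

For the last claim, take identical assets and piecewise constant paths. Then
$$\operatorname{logit}\mathcal S(\zeta)=\operatorname{logit}S_0+\Phi_J(\lambda_M\zeta)-\Phi_J(\lambda_1\zeta).$$
Adding jumps to the residual variances at other dates makes $\lambda_1/\lambda_M$ as large as we like. As this ratio grows, the difference of profiles tends to $p_J$ at $\zeta=-(\lambda_M\lambda_1)^{-1/2}$, and to $p_J-J$ at $\zeta=(\lambda_M\lambda_1)^{-1/2}$. By Property 2, these limits tend to $+\infty$ and $-\infty$ as $J\to\infty$. ∎

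**Proof of Theorem 5.** Let $\Pi_n$ be the posterior given the first $n$ returns, extended to later states by (3). For large $C$, the prior mass of $|\mu|>Cn^{1/4}$ is at most $\exp\{-(F(\lambda_*)+3)\sqrt n\}$. Since $\mathbb EL(h)=1$, Markov's inequality and (15) bound its posterior mass by $e^{-\sqrt n}$, with probability tending to one.

Fix $\delta>0$. On the event of Theorem 1, $|h_n-g(1)|\le\delta+o(1)$. Suppose also that $|\mu|\le Cn^{1/4}$, and let $i\le m$. Given $h_n$ and $\theta$, the increment $h_{n+i}-h_n$ is normal. Its mean is $-(1-\phi^i)(h_n-\mu)=O(mn^{-1/2})=o(1)$, and its variance is at most $Cm/n=o(n^{-1/2})$. Consequently the event
$$\mathcal B=\Big\{\max_{n\le t\le n+m}|h_t-g(1)|\le3\delta\Big\}$$
satisfies $\Pi_n(\mathcal B^c)\le e^{-c\sqrt n}$ with probability tending to one.

The likelihood of the appended returns is everywhere at most $\prod_{t>n}|y_t|^{-1}=e^{O_P(m)}$. On $\mathcal B$ it is at least $e^{-O_P(m)}$. The updated posterior probability of $\mathcal B^c$ is therefore at most $\exp\{-c\sqrt n+O_P(m)\}$, which tends to zero. ∎
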